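# Revealed Heterogeneity in One-Sided Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** I ask how many distinct preferences are needed to explain an observed exchange. The setting is a house-swapping market with identical copies of objects, strict rankings of object types, and no transfers. The fewest rankings that put an allocation in the weak core is one plus the directed pathwidth of the graph of observed trades. I also give exact formulas for Pareto efficiency with individual rationality, and for competitive equilibrium with copy-specific prices. For each fixed number of unobserved agent types, the weak core can be tested in polynomial time. When agents' types are observed, the test is polynomial for two types and NP-complete for three.

## 1 Introduction

This paper studies what a pattern of trades reveals about the diversity of the traders. The market is that of Shapley and Scarf (1974), with several copies of each object, strict rankings of object types, and no money. An analyst sees what each agent brings and what each agent takes away. If all agents share one ranking, no trade is individually rational. If each may have her own, any allocation can be explained. How many rankings must there be if the allocation is stable?

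The question matters for tests of stability, which sort agents into types and assume a common preference within each type. A rejection may mean only that the analyst sorted badly. The minimum number of rankings does not depend on any sorting. If it exceeds $k$, then every model with $k$ types is rejected at once.

The main result answers the question for the weak core. Draw an arc from one object type to another when some agent gives up the first and receives the second. The minimum number of rankings is exactly one plus the *directed pathwidth* of this graph. The idea is that each ranking has a single favorite among the objects still on the market. A population with $k$ rankings must therefore be able to work through all of its trades with at most $k$ objects in play at a time.

I also compute the number for two other solution concepts. Pareto efficiency with individual rationality needs only logarithmically many rankings in the dichromatic number of the graph. Competitive equilibrium, with copies priced separately, is governed by the pathwidth of a graph formed from the trading cycles. The differences are large. In a large random reallocation with a fixed number $d\ge 9$ of copies of each object, about $\log_2 d$ rankings explain efficiency, while the weak core needs a number proportional to the size of the market.

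The same method applies when types are observed, and there it locates the point at which testing becomes hard. The weak core test is polynomial with two types and NP-complete with three. In contrast, whether *some* sorting into $k$ types works can be decided in polynomial time for every fixed $k$.

Two papers are closest to this one. Tai (2022) characterizes strict core rationalizability using the type structure of Echenique, Lee, Shum, and Yenmez (2013). His Corollary 3 counts the types needed for the strict core: the answer is the number of object types in the largest market segment. Salman, Lombardi, Ciardiello, and Saulle (2026) take the types as given. They characterize efficiency with individual rationality by an acyclicity condition, characterize the weak core by orientations of a mixed graph, and prove that the weak core test is NP-complete. They also stress that verdicts depend on the partition into types. I optimize over all partitions, and I sharpen their hardness theorem to a dichotomy in the number of types.

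Counting preferences is a familiar exercise in individual choice; see Kalai, Rubinstein, and Spiegler (2002) and Crawford and Pendakur (2013). Here the agents constrain each other through blocking coalitions. Related graph parameters appear in other problems. Cheng and Rosenbaum (2020) connect similar preferences in marriage markets to the pathwidth of the rotation poset. Totschnig, Vasishta, and Vetta (2024) use the dichromatic number to study the rationalization of voting matrices.

## 2 Model

### 2.1 Economies and solution concepts

There is a finite set of agents $\mathcal A$ and a set $H$ of $n$ object types, which I call objects. Agent $a$ is endowed with one copy of $e_a\in H$ and receives one copy of $x_a\in H$. Every object has at least one owner, and it is received by as many agents as own it. The tuple $(\mathcal A,H,e,x)$ is an **economy**.

A **$k$-type profile** consists of a map $t:\mathcal A\to\{1,\dots,k\}$ and a strict ranking $\succ_i$ of $H$ for each type $i$. Types may be empty. A **delivery** is a permutation $\pi$ of $\mathcal A$ with $e_{\pi(a)}=x_a$ for all $a$. It records whose copy each agent takes, and its cycles are trading cycles.

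**Definition 1.** Fix a profile. The allocation $x$ is:

1. **PI** if it is Pareto efficient and individually rational, the latter meaning $x_a\succsim_{t(a)}e_a$ for all $a$;
2. in the **weak core** if no nonempty coalition can redistribute its endowments so that every member is strictly better off than under $x$;
3. **competitive** if there are a delivery $\pi$ and a price $p_a$ for each agent's copy such that $p_{\pi(a)}\le p_a$, and $p_b>p_a$ whenever $e_b\succ_{t(a)}x_a$;
4. in the **strict core** if no coalition can redistribute its endowments so that every member is weakly better off and some member is strictly better off.

Competitive allocations include the outcomes of top trading cycles, however ties between copies are broken (Shapley and Scarf, 1974).

**Definition 2.** The numbers $\kappa_{PI},\kappa_W,\kappa_C,\kappa_S$ are the least $k$ for which some $k$-type profile gives $x$ property 1, 2, 3, 4, respectively. When $t$ is observed, the economy is **weak core rationalizable** if some rankings for those types put $x$ in the weak core.

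### 2.2 Discussion

All four numbers are at most $n$, since each agent can rank her own assignment first. Each is the sharp lower bound on heterogeneity implied by its solution concept.

The weak core is a natural benchmark because it is never empty, whereas the strict core can be empty when objects have copies. The absence of money is important. With quasilinear transfers, the condition in Tai's Theorem 2 does not involve types, so one type suffices whenever any number does.

### 2.3 Graphs

The **agent graph** $\mathcal G$, introduced by Tai, has vertex set $\mathcal A$ and an arc $a\to b$ whenever $x_a=e_b$. The **trade graph** $G$ has vertex set $H$ and an arc $e_a\to x_a$ for each agent with $e_a\ne x_a$. Parallel arcs are identified.

Every arc of $G$ lies on a cycle. Conversely, every loopless digraph with this property is the trade graph of an economy of polynomial size. To see this, choose a cycle through each arc and create one agent for each arc of each chosen cycle. Then give each isolated vertex one agent who does not trade.

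A **swap economy** is one that has a delivery with all cycles of length at most two. I regard an undirected graph as a digraph with arcs in both directions, so every undirected graph is the trade graph of a swap economy.

**Definition 3.** A **layout** of a digraph assigns a nonempty closed interval $I_v=[\ell_v,r_v]$ to each vertex so that
$$\ell_v\le r_u\qquad\text{for every arc }u\to v.$$
Its **load** is the largest number of intervals with a common point. The **directed pathwidth** $\operatorname{dpw}$ is the minimum load minus one.

This is the usual definition (Barát, 2006; Erde, 2017), with each vertex represented by the interval of bags that contain it and the line reversed. Vertices joined in both directions must have intersecting intervals. For undirected graphs the definition therefore gives the ordinary pathwidth $\operatorname{pw}$.

I use two standard facts. Finitely many pairwise intersecting intervals have a common point. A family of intervals with load $k$ can be colored with $k$ colors so that intervals of the same color are disjoint.

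The **dichromatic number** $\vec\chi$ of a digraph is the fewest classes in a partition of its vertices such that no class contains a directed cycle. For undirected graphs it is the chromatic number.

## 3 Rationalizability

I first treat unobserved types, and then turn to observed types.

### 3.1 Without observed types

**Example 1.** Six agents make three swaps: $h_1$ for $h_2$, $h_2$ for $h_3$, and $h_3$ for $h_4$. The trade graph is a path on four vertices. The market is a single segment, so $\kappa_S=4$.

The main result is the following.

**Theorem 1.** *In every economy,*
$$\kappa_W=\operatorname{dpw}(G)+1.$$
*The minimum is attained by a profile at which $x$ is also Pareto efficient and all agents receiving the same object have the same type.*

*Proof.* Appendix B. ∎

*Proof sketch of Theorem 1.* Suppose $x$ is in the weak core. Then the objects can be removed from the market one at a time, so that whatever an agent prefers to her assignment is removed before her endowment is. Give each agent the period during which her assignment is her favorite remaining object, inserting an instant if that period is empty. Agents of one type with different assignments get disjoint periods. Now give each object the earliest-starting period of any of its recipients. This is a layout of $G$, and its load is at most the number of types.

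Conversely, color an optimal layout and let the colors be the types. Each type ranks the objects of its own color from left to right and puts the others last. Each agent gets the color of the object she receives. ∎

**Example 1 continued.** The intervals $I_{h_j}=[j,j+1]$ form a layout of load two. Let the recipients of $h_1$ and $h_3$ rank $h_1$ first and $h_3$ second. Let the other agents rank $h_2$ first and $h_4$ second. The owner of $h_1$ has her favorite, so she joins no blocking coalition. The only other object that anyone prefers to her assignment is $h_2$, and its owners could gain only from $h_1$. Thus $\kappa_W=2$.

Now add two agents who swap $h_4$ and $h_1$. The graph becomes a square, which has pathwidth two. No two rankings can explain these trades, however the eight agents are sorted.

### 3.2 Discussion and related results

Read in the forward direction, Theorem 1 identifies the trade graphs that markets with $k$ rankings can produce in the weak core. They are exactly the loopless digraphs of directed pathwidth below $k$ in which every arc lies on a cycle. One consequence is that such markets must have bottlenecks.

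**Corollary 1.** *Suppose $\kappa_W\le k$. For each integer $1\le s\le n-k$ there are disjoint sets $L,R\subseteq H$, with $|L|=s$ and $|R|=n-s-k+1$, such that no agent endowed in $L$ receives an object in $R$.*

*Proof.* Appendix B. ∎

There are also exact formulas for the other two concepts. For a delivery $\pi$, let $G_\pi$ be the undirected graph on $H$ that joins two distinct objects when both are owned by agents on one cycle of $\pi$.

**Theorem 2.** *In every economy,*
$$\kappa_{PI}=\left\lceil\log_2\big(\vec\chi(G)+1\big)\right\rceil
\qquad\text{and}\qquad
\kappa_C=1+\min_\pi\operatorname{pw}(G_\pi),$$
*where the minimum is over deliveries.*

*Proof.* Appendix C. ∎

The logarithm appears because efficiency distinguishes objects by the *set* of types that receive them, and $k$ types provide $2^k-1$ nonempty sets.

**Corollary 2.** *In every economy, $\kappa_{PI}\le\kappa_W\le\kappa_C\le\kappa_S$. In a swap economy, $\kappa_W=\kappa_C=\operatorname{pw}(G)+1$.*

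*Proof.* The first inequality follows from the efficiency clause of Theorem 1. The second holds because each $G_\pi$ contains $G$. Each component of $G_\pi$ lies in a component of $G$, and $\kappa_S$ is the size of the largest component of $G$ (Tai, 2022, Corollary 3). This gives the third. In a swap economy, $G_\pi=G$ for some $\pi$. ∎

Table 1 shows that each of the three gaps can be arbitrarily large. It uses the standard pathwidths of paths, grids, and complete graphs.

**Table 1: Rankings needed with $n\ge4$ objects**

| Observed trades | $\kappa_{PI}$ | $\kappa_W$ | $\kappa_C$ | $\kappa_S$ |
|---|---|---|---|---|
| Swaps along a path | 2 | 2 | 2 | $n$ |
| One cycle through all objects | 2 | 2 | $n$ | $n$ |
| Swaps along a $\sqrt n\times\sqrt n$ grid | 2 | $\sqrt n+1$ | $\sqrt n+1$ | $n$ |
| Swaps between all pairs | $\lceil\log_2(n+1)\rceil$ | $n$ | $n$ | $n$ |

A large gap between efficiency and stability is typical.

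**Corollary 3.** *Fix $d\ge9$. Let each of $n$ objects have $d$ copies, and reallocate the $dn$ copies uniformly at random. Then $\kappa_{PI}\le\lceil\log_2(d+2)\rceil$ always. With probability tending to one as $n\to\infty$,*
$$\kappa_W>\Big(1-\frac{4\ln d}{d}\Big)n.$$

*Proof.* Appendix C. ∎

The weak core thus has considerable power against random behavior, even if the analyst may choose the types after seeing the data.

The formulas also determine how hard the counts are to compute.

**Corollary 4.** *For each fixed $k$, whether $\kappa_W\le k$ can be decided in polynomial time. The problem is NP-complete when $k$ is part of the input. For each fixed $k\ge2$, deciding whether $\kappa_{PI}\le k$ is NP-complete.*

*Proof.* Tamaki (2011) decides in polynomial time whether directed pathwidth is at most a given constant. Deciding pathwidth is NP-complete when the bound is part of the input (Arnborg, Corneil, and Proskurowski, 1987). So is $(2^k-1)$-colorability for each $k\ge2$ (Garey and Johnson, 1979). Apply Theorems 1 and 2, using swap economies for the hardness claims. ∎

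### 3.3 With observed types

Now fix $t$. Call a layout of the agent graph **proper** if any two agents with the same type and different assignments have disjoint intervals.

**Proposition 1.** *An economy with observed types is weak core rationalizable if and only if $\mathcal G$ has a proper layout.*

*Proof.* Appendix A. ∎

This condition is a direct relaxation of Tai's strict core test. If all intervals are required to be single points, a layout must be constant on each strongly connected component. Properness then says that agents of one type in one component receive the same object, which is his condition. Passing from the strict core to the weak core replaces points by intervals.

**Theorem 3.** *Suppose types are observed.*

1. *With at most two types, weak core rationalizability can be decided in time $O(n|\mathcal A|)$.*
2. *For each fixed number of types $k\ge3$, the problem is NP-complete. This holds even if each object is received by only one type, and whether or not the rationalizing profile must also make $x$ Pareto efficient.*

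*Proof.* Appendix D. ∎

*Proof sketch of Theorem 3.* Build the layout from left to right. Within a market segment, some interval is always unfinished. With two types this leaves only one type free to move, and a greedy rule works once the first interval is chosen.

With three types, one long chain of trades can occupy one type at a time, while shorter chains use the remaining two. Fitting the short chains alongside the long one is a packing problem. ∎

Observing types therefore has opposite effects on the two tests. The PI test is polynomial with observed types (Salman et al., 2026), but NP-complete with two unobserved types. The weak core test is polynomial with any fixed number of unobserved types, but NP-complete with three observed types.

## 4 Conclusion

A single observed exchange places a sharp lower bound on the number of preferences behind it. The bound is a chromatic quantity for efficiency and a width for the weak core and competitive equilibrium. These bounds use no information about the agents, and they apply to every partition into types.

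The results treat the data as exact. A natural next step is to allow a few agents to be discarded. By Theorem 1, this is closely related to deleting trades so as to reduce directed pathwidth, with the added requirement that the remaining trades balance.

## Appendix A Results for layouts

I begin with the standard cycle conditions. Given a profile, define two digraphs on $H$. Whenever $h\succ_{t(a)}x_a$, the **blocking graph** has the arc $e_a\to h$ and the **improvement graph** has the arc $x_a\to h$. Loops count as cycles.

**Lemma 1.** *The allocation is in the weak core if and only if the blocking graph is acyclic. It is Pareto efficient if and only if the improvement graph is acyclic.*

*Proof.* A blocking redistribution $x'$ gives a nonempty family of arcs $e_a\to x'_a$ with equal indegree and outdegree at each vertex. Such a family contains a cycle. Conversely, the arcs of a cycle have distinct tails, so they come from distinct agents, and these agents block. For efficiency, apply the same argument to the arcs $x_a\to x'_a$ of the agents whose assignments change. ∎

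*Proof of Proposition 1.* ("Only if") By Lemma 1 there is a bijection $\tau:H\to\{1,\dots,n\}$ such that
$$h\succ_{t(a)}x_a\quad\Longrightarrow\quad\tau(h)<\tau(e_a).$$
Let $\rho_a\in\{1,\dots,n\}$ be the position of $x_a$ in $a$'s ranking, with 1 the best. Using $\max\emptyset=0$, set
$$\ell_a=\max\{\tau(h):h\succ_{t(a)}x_a\}+\frac{\rho_a}{n+1},\qquad
r_a=\max\{\tau(h):h\succsim_{t(a)}x_a\}+\frac{\rho_a}{n+1}.$$
Clearly $\ell_a\le r_a$. If $a\to b$ is an arc of $\mathcal G$, then
$$\ell_b<\tau(e_b)=\tau(x_a)<r_a,$$
so this is a layout.

Suppose $a$ and $b$ have type $i$ and $x_a\succ_i x_b$. The maximum in $r_a$ is at most the maximum in $\ell_b$, and $\rho_a<\rho_b$. Hence $r_a<\ell_b$, and the layout is proper. Note that $I_a$ depends only on the pair $(t(a),x_a)$.

("If") Take a proper layout. For each object $h$ received by type $i$, let
$$\lambda_i(h)=\min\{\ell_a:t(a)=i,\ x_a=h\}.$$
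For a given $i$ these numbers are distinct, by properness. Let type $i$ rank the objects it receives in increasing order of $\lambda_i$, and put all other objects below them.

Suppose $a$ has type $i$ and $e_{a'}\succ_i x_a$. Then type $i$ receives $e_{a'}$. Let $b$ attain $\lambda_i(e_{a'})$. We have $\ell_b<\lambda_i(x_a)\le\ell_a$, and $I_b$ is disjoint from $I_a$, so $r_b<\ell_a$. Since $b\to a'$ is an arc of $\mathcal G$,
$$\ell_{a'}\le r_b<\ell_a.$$
In any coalition, a member with the smallest left endpoint therefore prefers no member's endowment to her assignment. So no coalition blocks. ∎

The next lemma moves between agents and objects. Given a coloring of a digraph's vertices, call a layout **proper** if distinct vertices of the same color have disjoint intervals.

**Lemma 2.**

1. *If $x$ is in the weak core at a $k$-type profile, then $G$ has a proper layout for some coloring that gives each object the type of one of its recipients.*
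2. *If $G$ has a proper layout for a coloring $c$, then there are rankings for the types $t(a)=c(x_a)$ at which $x$ is in the weak core and is Pareto efficient.*

*Proof.* (1) Take a proper layout of $\mathcal G$. For each $h$, choose a recipient $a(h)$ with the smallest left endpoint. Give $h$ the interval and the type of $a(h)$. Distinct objects of one color then have disjoint intervals.

If $h\to h'$ is an arc of $G$, some agent $b$ has $e_b=h$ and $x_b=h'$. Then $a(h)\to b$ is an arc of $\mathcal G$, so
$$\ell_{a(h')}\le\ell_b\le r_{a(h)}.$$

(2) Give each agent $a$ the interval of $x_a$. If $a\to b$ in $\mathcal G$, then either $x_a=x_b$ or $x_a\to x_b$ is an arc of $G$. In both cases $\ell_b\le r_a$. This is a proper layout of $\mathcal G$, so the rankings constructed in Proposition 1 put $x$ in the weak core.

Under those rankings, $h\succ_{t(a)}x_a$ implies that $I_h$ lies to the left of $I_{x_a}$. The improvement graph is therefore acyclic. ∎

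## Appendix B Proof of Theorem 1 and related results

*Proof of Theorem 1.* A proper layout with $k$ colors has load at most $k$. Lemma 2(1) thus gives $\operatorname{dpw}(G)+1\le\kappa_W$.

Conversely, a layout of load $\operatorname{dpw}(G)+1$ is proper for some coloring with that many colors. Lemma 2(2) gives a profile with all the stated properties. ∎

*Proof of Corollary 1.* Take a layout of $G$ with load at most $k$. Let $L$ consist of $s$ objects with the smallest right endpoints, and let $z$ be the largest of those endpoints.

Each interval outside $L$ either contains $z$ or lies to its right. At most $k-1$ of them contain $z$, since an interval in $L$ does. So at least $n-s-k+1$ lie to the right of $z$, and we choose $R$ among these. An arc from $L$ ends at an object with left endpoint at most $z$, so it cannot end in $R$. ∎

## Appendix C Proof of Theorem 2 and related results

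*Proof of the formula for $\kappa_{PI}$.* It suffices to show that $k$ types can make $x$ PI if and only if $\vec\chi(G)\le2^k-1$. Labeling vertices by sets of colors is a device from arc coloring (Poljak and Rödl, 1981). The rankings below have the form used by Salman et al. (2026).

("Only if") Let $S(h)$ be the nonempty set of types that receive $h$. Suppose $S$ is constant on a cycle of $G$, and consider an arc $h\to h'$ of this cycle. An agent who makes that trade has some type $i\in S(h')=S(h)$. Individual rationality gives $h'\succ_i h$, and some agent of type $i$ receives $h$. So $h\to h'$ is an arc of the improvement graph.

The whole cycle thus lies in the improvement graph, contradicting Lemma 1. Hence $S$ partitions $H$ into at most $2^k-1$ acyclic classes.

("If") Partition $H$ into at most $2^k-1$ acyclic classes, and label the classes by distinct nonempty subsets of $\{1,\dots,k\}$. Let $S(h)$ be the label of the class of $h$. List the objects so that smaller labels, by cardinality, come first. Within each class, let the head of every arc precede its tail. Type $i$ ranks the objects with $i\in S(h)$ in the order of the list, and puts the other objects below them.

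Assign types as follows.

- If $S(x_a)\not\subseteq S(e_a)$, choose $t(a)\in S(x_a)\setminus S(e_a)$. Then $a$ prefers $x_a$ to $e_a$.
- Otherwise choose any $t(a)\in S(x_a)$. Either $x_a=e_a$ or $x_a$ precedes $e_a$ in the list, so $a$ weakly prefers $x_a$ to $e_a$.

Thus $x$ is individually rational. In both cases $t(a)\in S(x_a)$, so everything that $a$ prefers to $x_a$ precedes $x_a$ in the list. The improvement graph is acyclic. ∎

*Proof of the formula for $\kappa_C$.* Suppose $(\pi,p)$ supports $x$ at a $k$-type profile. Since $p_{\pi(a)}\le p_a$, prices are constant on each cycle of $\pi$. Let $I_h$ be the smallest interval containing
$$\{-p_b:e_b=h\}=\{-p_a:x_a=h\}.$$
Objects owned on a common cycle have intersecting intervals, so this is a layout of $G_\pi$.

Color $h$ with the type of a recipient $a(h)$ for whom $-p_{a(h)}=\ell_h$. Suppose $h$ and $h'$ both have color $i$, with $h\succ_i h'$. Every owner $b$ of $h$ has $p_b>p_{a(h')}$, so $r_h<\ell_{h'}$. The layout is proper, and hence $\operatorname{pw}(G_\pi)+1\le k$.

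Conversely, take a delivery $\pi$ and a layout of $G_\pi$ with load $k$. Choose a coloring $c$ with $k$ colors that makes it proper, and set $t(a)=c(x_a)$. Each type ranks the objects of its own color from left to right, with the other objects below them.

The intervals of the objects owned on any one cycle of $\pi$ intersect pairwise, so they share a point. Let $-p_a$ be that point for every agent $a$ on the cycle. Then $p_{\pi(a)}=p_a$ and $-p_a\in I_{e_a}\cap I_{x_a}$. If $e_b\succ_{t(a)}x_a$, then $I_{e_b}$ lies to the left of $I_{x_a}$, so $p_b>p_a$. Thus $x$ is competitive. Adding a constant makes all prices positive. ∎

*Proof of Corollary 3.* Every outdegree in $G$ is at most $d$. Color the vertices one at a time with $d+1$ colors, so that each differs from its previously colored out-neighbors. Arcs within a color class all point to later vertices. So $\vec\chi(G)\le d+1$, and Theorem 2 gives the first claim.

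Let $s=\lceil 2n\ln d/d\rceil$. For given disjoint sets $L,R$ of size $s$, the probability that there is no arc from $L$ to $R$ is at most
$$(1-s/n)^{ds}\le e^{-ds^2/n}\le d^{-2s}.$$
The number of such pairs is at most $(en/s)^{2s}\le\big(ed/(2\ln d)\big)^{2s}$. The probability that some pair has no arc is therefore at most $\big(e/(2\ln d)\big)^{2s}$, which tends to zero.

When every pair has an arc, Corollary 1 rules out $\kappa_W\le n-2s+1$. Hence $\kappa_W\ge n-2s+2>n-4n\ln d/d$. ∎

## Appendix D Proof of Theorem 3

### D.1 Two types

Form a loopless digraph $Q$ from $\mathcal G$ by merging agents with the same pair $(t(a),x_a)$ and deleting loops. These pairs are also the vertices of the mixed graph of Salman et al. (2026). Color each vertex by its type. The intervals built in Proposition 1 depend only on these pairs, so the economy is rationalizable if and only if $Q$ has a proper layout.

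Each arc $a\to b$ of $\mathcal G$ lies on a cycle, because some delivery has $\pi(a)=b$. Hence every connected component of $Q$ is strongly connected. Components can be laid out side by side, so assume that $Q$ is strongly connected, with vertex set $V$.

For $S\subseteq V$, let $\partial S$ be the set of vertices in $S$ that have an out-neighbor outside $S$. Call an ordering $v_1,v_2,\dots$ of $V$ **admissible** if no $v_j$ shares a color with a vertex of $\partial\{v_1,\dots,v_{j-1}\}$.

**Claim 1.** *$Q$ has a proper layout if and only if it has an admissible ordering.*

Given a proper layout, order the vertices by left endpoint. If $u$ precedes $v$ and they share a color, then $r_u<\ell_v$. Every out-neighbor of $u$ therefore precedes $v$, as required.

Conversely, take an admissible ordering. Give $v_j$ the interval from $j$ to the last position occupied by $v_j$ or one of its out-neighbors. This is a layout, and admissibility makes it proper.

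**Claim 2.** *In an admissible ordering with two colors, every nonempty prefix $S\ne V$ has $|\partial S|=1$.*

Strong connectivity gives $\partial S\ne\emptyset$. Admissibility allows $\partial S$ at most one vertex of each color. The color of the next vertex cannot appear in $\partial S$, and the claim follows.

The algorithm tries each vertex as the first. While the current prefix $S$ is not $V$, it abandons the attempt unless $\partial S$ is a single vertex $u$. It then proceeds as follows.

1. If some $v\notin S$ differs in color from $u$ and has all its out-neighbors in $S$, append $v$.
2. Otherwise, if $u$ has exactly one out-neighbor outside $S$, and its color differs from that of $u$, append it.
3. Otherwise abandon the attempt.

Any completed ordering is admissible. It remains to show that if the current prefix extends to an admissible ordering, then the algorithm takes a step and the new prefix also extends. By Claim 2, $\partial S$ is a single vertex $u$.

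Suppose rule 1 applies. In an admissible extension, move $v$ forward to the position just after $S$, where its color is allowed. For every $T\supseteq S$ we have $\partial(T\cup\{v\})\subseteq\partial T$, so the ordering remains admissible. This is a simple form of the commitment argument of Tamaki (2011).

Suppose rule 1 does not apply, and let $v$ be the next vertex of an admissible extension. Its color differs from that of $u$, so it has an out-neighbor outside $S\cup\{v\}$. By Claim 2, $\partial(S\cup\{v\})=\{v\}$. Thus $v$ is the only out-neighbor of $u$ outside $S$, and rule 2 appends it.

The graph $Q$ has at most $2n$ vertices and $2|\mathcal A|$ arcs. Keep a count of each vertex's out-neighbors outside $S$, and for each color a list of the unplaced vertices whose count is zero. Each attempt then takes time $O(|\mathcal A|)$. This proves part 1.

### D.2 Three types

Both versions of the problem are in NP by Lemma 1. It suffices to prove hardness for three types, since each further type can be given a single agent who keeps a new object.

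I reduce from the following problem. Given positive integers $s_1,\dots,s_N$ with sum $MB$, can they be split into $M$ groups, each with sum $B$? This is NP-complete even with the numbers written in unary, as it contains 3-Partition (Garey and Johnson, 1979).

The packing construction is in the spirit of Bodlaender and de Fluiter (1996). They show that finding proper layouts of *undirected* graphs is NP-complete with four colors and polynomial with three. One-way arcs are what make three colors enough here.

**Construction.** Colors are residues modulo 3. To *link* two vertices is to join them in both directions. Put $P=3B+3$ and $T=MP$. The digraph $D$ has three parts.

- The **spine** has vertices $m_{-2},\dots,m_{T+3}$, where $m_j$ has color $j$. Link consecutive vertices, and add every arc $m_{j+3}\to m_j$.
- For $b=0,\dots,M$, the **post** $w_b$ has color 2 and is linked to $m_{bP}$ and $m_{bP+1}$.
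- Each item, of size $s$, has its own **chain** $v_0,\dots,v_{3s+1}$, where $v_i$ has color $i+2$. Link consecutive vertices, and add the arcs $v_{3s+1}\to m_2$ and $m_{T-1}\to v_0$. Call $v_1,\dots,v_{3s}$ the **interior** vertices.

The digraph is strongly connected, so by Section 2.3 it is the trade graph of an economy of polynomial size. Let each agent's type be the color of the object she receives. By Lemma 2, this economy is weak core rationalizable, with or without efficiency, if and only if $D$ has a proper layout. I show that this happens exactly when the items can be grouped.

**From a grouping to a layout.** Set $I_{m_j}=[j-1,j]$ and $I_{w_b}=\{bP\}$. Number the groups $0,\dots,M-1$ and order the items within each group. For an item of size $s$ in group $b$, let $q$ be $bP$ plus three times the total size of the earlier items in that group. Define
$$y_0=q+\tfrac23,\qquad y_i=q+i+\tfrac12\quad(0<i<3s),\qquad y_{3s}=q+3s+\tfrac13.$$
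Set $I_{v_0}=\{y_0\}$, $I_{v_{3s+1}}=\{y_{3s}\}$, and $I_{v_i}=[y_{i-1},y_i]$ for interior vertices.

Linked vertices have intersecting intervals. The arcs $m_{j+3}\to m_j$ are respected. The other one-way arcs are respected because $1\le y_{3s}$ and $y_0\le T-1$.

It remains to check properness. Different chains are disjoint and avoid the posts. Within a chain or the spine, only consecutive intervals meet. Each post meets only spine intervals of colors 0 and 1.

Finally, $q$ is a multiple of 3. An interior vertex $v_i$, which has color $i+2$, meets only spine intervals of colors $i$ and $i+1$. The two ends of a chain have colors 2 and 0, and each meets only a spine interval of color 1. So the layout is proper.

**From a layout to a grouping.** Fix a proper layout. No point lies in four intervals, and the intervals along any linked path have connected union. The arc $m_{j+3}\to m_j$ joins vertices of the same color, so it forces $I_{m_j}$ to lie to the left of $I_{m_{j+3}}$. Write
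$$K_j=I_{m_j}\cap I_{m_{j+1}}\ne\emptyset.$$

The intervals of $w_b$, $m_{bP}$, and $m_{bP+1}$ intersect pairwise. They therefore share a point $z_b$, which lies in no other interval.

**Claim 3.** *We have $z_0<\dots<z_M$. At most $3B+2$ indices $j$ satisfy $K_j\subset(z_b,z_{b+1})$. Every chain lies within one of these open intervals.*

The spine vertices with $j<bP$ form a linked path that avoids $z_b$, so they all lie on one side of it. That side is the left, because $m_{bP-2}$ lies to the left of $m_{bP+1}$. Similarly, those with $j>bP+1$ lie to the right of $z_b$, because $m_{bP+3}$ lies to the right of $m_{bP}$.

This orders the points $z_b$. Together with $z_b\in K_{bP}$, it shows that $K_j\subset(z_b,z_{b+1})$ requires $bP<j<(b+1)P$. There are $P-1=3B+2$ such indices.

The union of a chain's intervals is connected and avoids every $z_b$. Its arc to $m_2$ places it to the right of $z_0$, and its arc from $m_{T-1}$ places it to the left of $z_M$. This proves the claim.

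**Claim 4.** *The interval of each interior vertex contains some $K_j$. No $K_j$ is contained in the intervals of two interior vertices.*

Let $v_i$ be interior. Choose $y\in I_{v_{i-1}}\cap I_{v_i}$ and $y'\in I_{v_i}\cap I_{v_{i+1}}$. The spine covers $[z_0,z_M]$, and each of $y,y'$ already lies in two chain intervals. So $y$ lies in the interval of exactly one spine vertex $m$, and $y'$ in that of exactly one spine vertex $m'$. The color of $m$ is that of $v_{i+1}$, and the color of $m'$ is that of $v_{i-1}$. Hence $m\ne m'$ and $y\ne y'$.

Assume $y<y'$; the other case is symmetric. Let $m''$ be the vertex after $m$ on the spine path from $m$ to $m'$. The intervals from $m''$ to $m'$ have a connected union that contains $y'$ but not $y$. So $I_{m''}$ lies to the right of $y$. Also, $I_m$ contains $y$ but not $y'$, so it lies to the left of $y'$. Therefore
$$I_m\cap I_{m''}\subset(y,y')\subset I_{v_i},$$
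and the set on the left is one of the $K_j$.

If two interior vertices contained the same $K_j$, a point of $K_j$ would lie in four intervals. This proves the claim.

Now group the items according to the interval $(z_b,z_{b+1})$ that contains their chains. An item of size $s$ has $3s$ interior vertices. By Claims 3 and 4, three times the total size of a group is at most $3B+2$, so each group has total size at most $B$. The $M$ totals sum to $MB$, so each equals $B$. This completes the proof. ∎
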